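# A Cheeger Inequality for the Maximum Regularization Hyperparameter of Sparse Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization path of the LASSO ends at zero, at a hyperparameter value given by a simple formula. Sparse Nonnegative Matrix Factorization with the Kullback–Leibler loss cannot end this way, because zero has infinite cost. We ask where its path ends, and which property of the data decides when. We prove that there is a sharp threshold $\mu_c$ beyond which the only solution is a single, fully dense component. For data of total mass $N$ and small Cheeger constant $\Phi$, the ratio $\mu_c^2/N$ lies asymptotically between $1/(\Phi\log(1/\Phi))$ and $1/(\Phi\log4)$. Both bounds are attained, and neither depends on the dimensions or on the number of components. The threshold is NP-hard to compute, but one singular value bounds it from above.

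We also show that strongly regularized components are close to disjoint biclusters, whose number is bounded by the spectrum of the data. Finally, for positive tensors, we determine how the path ends for every $\beta$-divergence and all $\ell_p^p$ penalties.

## 1 Introduction

### 1.1 Context

Nonnegative low-rank approximations are often computed with a penalty on each factor. Cohen and Leplat [1] showed that scale invariance turns homogeneous penalties into an implicit penalty on the rank-one components, governed by a single hyperparameter. They point out that no maximum value of this hyperparameter is known. They also leave open when sparse Nonnegative Matrix Factorization (sNMF) returns zero, sparse or dense solutions.

For the LASSO, the maximum hyperparameter is the one at which the solution vanishes. The leading example of [1] uses the Kullback–Leibler (KL) loss, for which the solution never vanishes. This suggests a different question: *what is left of an over-regularized factorization, and what makes a dataset resist regularization?*

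### 1.2 Notations

Entries are written $x[i]$ and $A[i,j]$, and their sums over index sets are written $x(S)$ and $A(S\times T)$. The norms $\|\cdot\|_p$ are entrywise, $\odot$ is the entrywise product, and logarithms are natural. Entropy and mutual information are denoted by $H$ and $\mathrm{MI}$.

The $\beta$-divergence is defined by $d_\beta(x,x)=0$ and $\partial_yd_\beta(x,y)=y^{\beta-2}(y-x)$. Its sum over all entries is $D_\beta$. In particular, $d_1(x,y)=x\log(x/y)-x+y$ and $\mathrm{KL}=D_1$.

### 1.3 The sparse NMF model and the Cheeger constant

Let $M\in\mathbb R_+^{m_1\times m_2}$ have no zero row or column. Write $a$ for its row sums, $b$ for its column sums and $N$ for its total mass. Given $r\ge2$ and $\mu>0$, sNMF minimizes
$$F_\mu(X,Y)=\mathrm{KL}(M,XY^T)+\mu\big(\|X\|_1+\|Y\|_1\big)\tag{1}$$
over $X\in\mathbb R_+^{m_1\times r}$ and $Y\in\mathbb R_+^{m_2\times r}$. The pairs of columns $(x_q,y_q)$ are the *components*. Distinct weights $\mu_1,\mu_2$ on the two factors reduce to $\mu=\sqrt{\mu_1\mu_2}$ by rescaling.

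We view $M$ as a weighted bipartite graph. For a set $S$ of rows and a set $T$ of columns, let $\mathrm{cut}_M(S,T)=M(S\times T^c)+M(S^c\times T)$. The *Cheeger constant* of $M$ is
$$\Phi=\min_{S,T}\ \frac{\mathrm{cut}_M(S,T)}{\mathrm{cut}_{ab^T/N}(S,T)},\tag{2}$$
where pairs with a zero denominator are excluded. It lies in $[0,1]$. It equals $0$ exactly when the graph is disconnected, and $1$ exactly when $M$ has rank one.

We also use the singular values $1=\sigma_1\ge\sigma_2\ge\cdots$ of $\bar M=\mathrm{diag}(a)^{-1/2}M\,\mathrm{diag}(b)^{-1/2}$, padded with zeros.

### 1.4 Current limitations

The implicit penalty of (1) is $2\mu\sum_q\|x_qy_q^T\|_1^{1/2}$ [1]. It could remove entries or whole components, and the formula does not say which effect prevails. The thresholds known for factorization models concern vanishing solutions under the Euclidean loss (see Section 2.5). We know of no earlier result that locates the end of the path of (1).

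### 1.5 Contributions and Impact

Our main contribution is Theorem 1, which shows that sNMF collapses to one dense component at a threshold governed by $\Phi$. Its bounds are sharp both as $\Phi\to0$ and as $\Phi\to1$ (Proposition 4). We also show the following.

- For general losses and penalties on positive data, the path ends either at zero or at a dense rank-one tensor. One inequality between the exponents decides which (Proposition 1).
- Computing the threshold of sNMF is at least as hard as the sparsest cut problem (Proposition 3). For ridge penalties, collapse is decided by a spectral norm (Proposition 5).
- At a stationary point that no merge of two components improves, the number of components is at most the number of singular values $\sigma_k\ge1-N/\mu^2$ (Theorem 2).

In practice, a large $\mu$ should be read as a clustering resolution $N/\mu^2$. The results also give a computable upper end for a hyperparameter grid.

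## 2 Strong regularization collapses sNMF to one dense component

### 2.1 The two possible ends of a regularization path

Let $\mathcal T$ be a tensor of order $n\ge2$, and let $p_1,\dots,p_n>0$. Consider
$$\min_{X_i\in\mathbb R_+^{m_i\times r}}\ D_\beta(\mathcal T,\mathcal Q)+\mu\sum_{i=1}^n\|X_i\|_{p_i}^{p_i},\qquad\mathcal Q=\sum_{q=1}^rX_1[:,q]\otimes\cdots\otimes X_n[:,q].\tag{3}$$
The implicit penalty of [1] is homogeneous of degree $\alpha=(\sum_i1/p_i)^{-1}$.

**Proposition 1.** *Suppose that all entries of $\mathcal T$ are positive. For all sufficiently large $\mu$, the following holds.*

1. *If $\beta\ge1+\alpha$, the only solution of (3) is zero.*
2. *If $\beta<1+\alpha$, then at every solution $\mathcal Q$ has rank one and positive entries. If also $\alpha<1$, exactly one component is nonzero.*

The proof is in Appendix A. It gives no useful estimate of the threshold and does not cover data with zeros. For sNMF, the next reformulation handles both issues.

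### 2.2 An equivalent clustering problem

Dividing $M$ by $N$, and $X,Y,\mu$ by $\sqrt N$, divides the cost by $N$. We may therefore take $N=1$ and regard $M$ as the law of a random pair $(I,J)$.

A *labelling* is a random variable $W\in\{1,\dots,r\}$ jointly distributed with $(I,J)$. Equivalently, it is a splitting $M=\sum_qM_q$ with $M_q[i,j]=\mathbb P(I=i,J=j,W=q)$. Set $\pi_q=\mathbb P(W=q)$ and
$$\Delta(W)=H(W|I)+H(W|J)-H(W|I,J),\qquad\omega(t)=\tfrac12\Big(\mu+\sqrt{\mu^2+4t}\Big).$$
Thus $\Delta(W)\ge0$, and it is small when the label can be guessed from the row alone and from the column alone. Define
$$\Gamma_\mu(W)=\Delta(W)-\sum_q\pi_q\int_{\pi_q}^1\frac{dt}{\omega(t)^2}.\tag{4}$$

**Proposition 2.** *Let $N=1$. The solutions of (1) are exactly the points*
$$x_q=\frac{M_q\mathbf 1}{\omega(\pi_q)},\qquad y_q=\frac{M_q^T\mathbf 1}{\omega(\pi_q)},\tag{5}$$
*where $W$ minimizes $\Gamma_\mu$.*

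The proof is in Appendix B. Since $\omega^2=\mu\omega+t$, we have $\mu^2+t\le\omega(t)^2\le\mu^2+2t$. With $g(W)=1-\sum_q\pi_q^2$, this gives
$$\Delta(W)-\frac{g(W)}{\mu^2}\ \le\ \Gamma_\mu(W)\ \le\ \Delta(W)-\frac{g(W)}{\mu^2+2}.\tag{6}$$
Up to sign and an additive constant, the left side is the modularity criterion at resolution $1/\mu^2$ [12], with $\Delta$ in place of the cut weight.

### 2.3 The collapse threshold

A constant labelling has $\Gamma_\mu=0$. It yields the *collapsed point*, whose only nonzero component is $(a,b)/\omega(N)$ in the original scale. For any other labelling, $\Gamma_\mu(W)$ is strictly increasing in $\mu$. The transition therefore happens only once.

**Theorem 1.** *For every $M$ and $r\ge2$ there is $\mu_c\in[0,\infty]$ with the following properties.*

- *If $\mu>\mu_c$, the collapsed point is the only solution of (1), up to the order of the columns.*
- *If $\mu<\mu_c$, every solution has at least two nonzero components.*

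*If $\Phi=0$, then $\mu_c=\infty$. Otherwise,*
$$\max\left\{\frac{1-\Phi}{\Phi\log(2e/\Phi)}-2,\ \frac{(1-\Phi)^3}{676}\right\}\ \le\ \frac{\mu_c^2}{N}\ \le\ \min\left\{\frac1{\Phi\log4}+2,\ \frac{1-\Phi}{\Phi}\right\}.\tag{7}$$

The proof is in Appendix C. On connected data, the removal of components always prevails in the end, and the surviving component has no zero entry. A dataset of given mass resists strong regularization exactly when its graph has a bottleneck.

### 2.4 Choosing the hyperparameter

One has $\Phi\ge1-\sigma_2$ (Appendix C.3). Theorem 1 therefore gives the computable bound
$$\mu_c\le\sqrt{\frac{N\sigma_2}{1-\sigma_2}}.\tag{8}$$
Larger values of $\mu$ only rescale the solution.

The exact threshold is much harder to obtain. Let $G$ be a connected graph on $m\ge2$ vertices with edge weights $w_e>0$. Its sparsest cut value is
$$\mathrm{sc}(G)=\min_{0<|S|<m}\frac{w(\partial S)}{|S|(m-|S|)}.$$
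Fix $L$ larger than every weighted degree, and build a matrix $M_G$ with one row per vertex. Each edge $e$ gets a column with the entry $w_e$ at both endpoints. Each vertex gets a column with a single nonzero entry, chosen so that its row sums to $L$.

**Proposition 3.** *For every $r\ge2$, the threshold of $M_G$ satisfies*
$$\left|\frac{\mu_c^2\log2}{L^2}-\frac1{\mathrm{sc}(G)}\right|\le\frac{2m}L.$$
*Consequently, computing $\mu_c$ to inverse-polynomial relative accuracy is NP-hard, even for integer matrices with polynomially bounded entries.*

The proof, in Appendix E, uses the NP-hardness of computing $\mathrm{sc}(G)$ for unit weights [16]. A recent preprint [17] states that, for rational weights, approximating $\mathrm{sc}(G)$ within any constant factor is NP-hard. Granting that result, Proposition 3 transfers it to $\mu_c$.

### 2.5 Related literature

The implicit form of doubly penalized sNMF goes back to Papalexakis, Sidiropoulos and Bro [3], and was generalized in [1]. For the Euclidean loss, Bazerque, Mateos and Giannakis [4] give a hyperparameter beyond which a ridge-penalized tensor decomposition vanishes. Kamber and Parhi [5] find the vanishing threshold for deep matrix factorization.

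The closest result for the KL loss is due to Geiger and Park [2]. They show that if one factor is normalized in $\ell_1$, an $\ell_1$ penalty on the other merely rescales the solutions. Theorem 1 shows that penalizing both factors behaves differently. Related penalties have been used to prune components [6] and to detect communities [7], and Euclidean NMF has been related to spectral clustering [8]. These works do not locate a collapse threshold.

Several of our tools are classical. Splitting $M$ into pieces is the lifting behind the EM algorithm [9]. Labellings with $\Delta=0$ are the common variables of Gács and Körner [10]. Salamatian, Cohen and Médard [11] study approximate, deterministic common variables and relate them to conductance and to $\sigma_2$, without reference to penalized factorization. The level-set argument of Appendix C is standard for sparsest cuts [13], and merge moves are standard for mixture models [14].

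## 3 Algorithms

### 3.1 Local methods can miss the collapse

For $0<\phi<1$, consider
$$E_\phi=\frac12\begin{pmatrix}1-\phi&\phi&0\\0&\phi&1-\phi\end{pmatrix}.$$
Take the point (5) for the labelling $W=I$. The partial derivatives of $F_\mu$ at its zero entries equal $(1-\phi)\omega(1/2)$, $\omega(1/2)$ or $\mu$, so they are all positive. With these entries held at zero, the cost splits into two one-component problems, and the point is their unique minimizer (Appendix B).

This two-component point is therefore a strict local minimizer for *every* $\mu$, although $\mu_c$ is finite. A nonlocal move is needed to leave it.

### 3.2 Merging components

*Merging* components $q$ and $q'$ replaces them by $(x_q+x_{q'},y_q+y_{q'})$ and $(0,0)$. The balancing step of [1] lowers the penalty and preserves the loss. Merging preserves the penalty and may lower the loss.

We call a point of finite cost *stationary* if $X\odot\nabla_XF_\mu=0$ and $Y\odot\nabla_YF_\mu=0$. These are the fixed points of the multiplicative updates, and they include all KKT points. A stationary point is *merge-stable* if no merge strictly lowers its cost. Every solution of (1) is merge-stable.

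> **Algorithm 1: sNMF with merging**
> 1. Descend to a stationary point, keeping the zero components at zero.
> 2. If some merge strictly lowers $F_\mu$, apply it and return to step 1. Otherwise stop.

The algorithm performs at most $r-1$ merges. We treat step 1 as exact and make no claim about its running time.

### 3.3 Guarantees

**Theorem 2.** *Let $(X,Y)$ be merge-stable with $k$ nonzero components, and let $\gamma=N/\mu^2$.*

1. *One has $\sigma_k\ge1-\gamma$.*
2. *If $k\ge2$, then $\Phi\le\gamma$. Hence, for $\mu^2>N/\Phi$, Algorithm 1 returns the global solution from every starting point of finite cost.*
3. *There are disjoint row sets $S_q$, disjoint column sets $T_q$ and scalars $c_q>0$ such that every nonzero component satisfies*
$$\|x_q-c_q\,a\odot\mathbf 1_{S_q}\|_1\le2\gamma\|x_q\|_1,\qquad\|y_q-c_q\,b\odot\mathbf 1_{T_q}\|_1\le2\gamma\|y_q\|_1,$$
$$(1-2\gamma)\,\mathrm{cut}_M(S_q,T_q)\le2\gamma\big(a(S_q)+b(T_q)\big).$$

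The proof is in Appendix D. For small $\gamma$, each component is essentially the pair of marginals of $M$ restricted to a nearly isolated bicluster. The error bounds involve neither $r$ nor the dimensions.

## 4 Showcases

The statements of this section are proved in Appendix E.

### 4.1 Two extremal families

Besides $E_\phi$, consider
$$B_\phi=\frac14\begin{pmatrix}2-\phi&\phi\\\phi&2-\phi\end{pmatrix}.$$

**Proposition 4.** *Both $E_\phi$ and $B_\phi$ have $N=1$ and $\Phi=\phi$. For every $r\ge2$, their squared thresholds behave as follows.*

| | $\phi\to0$ | $\phi\to1$ |
|---|---|---|
| $\mu_c^2(E_\phi)$ | $\dfrac1{\phi\log4}+O(1)$ | $\Theta(1-\phi)$ |
| $\mu_c^2(B_\phi)$ | $\dfrac{1+o(1)}{\phi\log(1/\phi)}$ | $\Theta\big((1-\phi)^3\big)$ |

Both leading constants in (7) are thus optimal as $\Phi\to0$, and both exponents are optimal as $\Phi\to1$.

### 4.2 Ridge-regularized NMF

Replace the penalty in (1) by $\mu(\|X\|_F^2+\|Y\|_F^2)$. The convexity argument of [15] then gives an exact criterion.

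**Proposition 5.** *The best one-component point $(x,y)$ is unique and positive. For $r\ge2$, it is a global solution if and only if the matrix $Z[i,j]=M[i,j]/(x[i]y[j])-1$ has spectral norm at most $2\mu$. When $a$ and $b$ are constant vectors, this condition reads*
$$\mu\ge\frac{\sqrt{m_1m_2}}2\,\frac{\sigma_2}{1-\sigma_2}.$$

### 4.3 Sparse nonnegative Canonical Polyadic Decomposition

Consider (3) with $\beta=1$ and all $p_i=1$, for a nonnegative tensor of mass one without zero slices. The cut of $(S_1,\dots,S_n)$ is the mass lying outside both $\prod_iS_i$ and $\prod_iS_i^c$. Define $\Phi$ as in (2), with the product of the marginals in the denominator.

**Proposition 6.** *For $r\ge2$, this model has a threshold $\mu_c$ with the two properties listed in Theorem 1. The collapsed point has factors proportional to the marginals. If $0<\Phi\le1/(2n)$, then*
$$\big(2n^2\,\Phi\log(e/\Phi)\big)^{-1/n}-1\ \le\ \mu_c\ \le\ (2/\Phi)^{1/n}.$$

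## 5 Conclusions and perspectives

With the KL loss, $\ell_1$ penalties on both factors turn NMF into a clustering problem. On connected data, the regularization path ends at the product of the marginals. The squared threshold is determined by the Cheeger constant up to an unavoidable logarithm when that constant is small.

Two limitations remain. Theorem 2 is informative only when $\mu^2>N$, so it does not describe weakly regularized solutions. For other $\beta$-divergences, Proposition 1 identifies the end of the path but does not say when it is reached.

## Appendix A. End of the path for general losses and penalties

Let $R=\sum_i\|X_i\|_{p_i}^{p_i}$, $z_i[k]=\|X_i[k,:]\|_{p_i}$ and $c=\max(1,r^{1-1/\alpha})$. For an entry $(k_1,\dots,k_n)$, let $v[q]=\prod_iX_i[k_i,q]$. Hölder's inequality gives $\|v\|_1\le c\|v\|_\alpha\le c\prod_iz_i[k_i]$. Hence, entrywise,
$$\mathcal Q\le\hat{\mathcal Q}:=c\,z_1\otimes\cdots\otimes z_n\le cR^{1/\alpha}.\tag{9}$$
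The tensor $\hat{\mathcal Q}$ is attained with the same value of $R$. Use the single component $(z_i)_i$ if $\alpha\le1$, and $r$ copies of $(r^{-1/p_i}z_i)_i$ otherwise.

**Case $\beta\ge1+\alpha$.** For each entry $x$ of $\mathcal T$ there is a constant $C$ such that, for all $y\ge0$,
$$d_\beta(x,y)-d_\beta(x,0)=\frac{y^\beta}\beta-\frac{xy^{\beta-1}}{\beta-1}\ge-Cy^\alpha.$$
By (9), the cost exceeds its value at zero by at least $(\mu-C')R$, where $C'$ does not depend on $\mu$. This proves the first claim.

**Case $\beta<1+\alpha$.** Let $P_t$ be the one-component point whose $i$-th factor has all entries equal to $t^{1/p_i}$. It has finite loss and $R=t\sum_im_i$. Comparing with $P_t$ for small $t$ shows that $R\to0$ uniformly over solutions as $\mu\to\infty$. So $\hat{\mathcal Q}<\mathcal T$ for large $\mu$. Since $d_\beta(x,\cdot)$ is strictly decreasing on $[0,x]$, optimality forces $\mathcal Q=\hat{\mathcal Q}$.

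If $\beta\le1$, a finite loss implies $\mathcal Q>0$. If $\beta>1$, the point $P_t$ improves on zero for small $t$, because $(\beta-1)/\alpha<1$. So some component $q$ contributes to $\mathcal Q$. If $z_i[k]=0$, setting $X_i[k,q]=t$ changes the cost by $-c't^{\beta-1}+O(t^\beta)+\mu t^{p_i}$ with $c'>0$. This is negative for small $t$, since $\beta-1<\alpha<p_i$. Hence $\mathcal Q>0$ in this case too.

Finally, let $\alpha<1$. The equalities $\|v\|_1=\|v\|_\alpha=\prod_iz_i[k_i]>0$ force the $n$ rows $X_i[k_i,:]$ to be supported on one common index. Any two rows from different modes occur in a common entry, so this index is the same for all rows. ∎

## Appendix B. Derivation of the clustering problem

The log-sum inequality gives, for every splitting of $M$,
$$F_\mu(X,Y)\le\sum_q\Big(\mathrm{KL}(M_q,x_qy_q^T)+\mu\|x_q\|_1+\mu\|y_q\|_1\Big).$$
Equality holds for the *induced labelling*, given on the support of $M$ by
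$$M_q[i,j]=M[i,j]\,\frac{x_q[i]y_q[j]}{(XY^T)[i,j]}.$$
It therefore suffices to minimize the right side over the components first, and then over the splitting.

If $M_q=0$, the only optimal component is zero. Otherwise let $t=\pi_q$, let $\hat a,\hat b$ be the marginals of $M_q/t$, and let $\hat x,\hat y$ be $x_q,y_q$ normalized to sum to one. Then
$$\mathrm{KL}(M_q,x_qy_q^T)=t\Big(\mathrm{MI}(I;J|W=q)+\mathrm{KL}(\hat a,\hat x)+\mathrm{KL}(\hat b,\hat y)\Big)+d_1\big(t,\|x_q\|_1\|y_q\|_1\big).$$
The unique optimal component has $\hat x=\hat a$, $\hat y=\hat b$ and $\|x_q\|_1=\|y_q\|_1=s$, where $s$ attains
$$\psi(t)=\min_{s>0}\ \big\{d_1(t,s^2)+2\mu s\big\}.\tag{10}$$
The optimality condition is $s^2+\mu s=t$, so $s=t/\omega(t)$. This gives (5).

Substituting yields $\psi(t)/t=\log(\omega^2/t)+\mu/\omega$. Using $t=\omega^2-\mu\omega$, we find
$$\Big(\frac{\psi(t)}t\Big)'=\frac1{\omega^2}-\frac1t=-\frac\mu{t\omega},\qquad\psi'(t)=\log\frac{\omega^2}t>0.\tag{11}$$
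With $\psi(0)=0$, the optimal cost for $W$ minus that for a constant labelling is
$$\mathrm{MI}(I;J|W)-\mathrm{MI}(I;J)+\sum_q\psi(\pi_q)-\psi(1).\tag{12}$$
The first two terms equal $\Delta(W)-H(W)$. By (11), the last two equal $H(W)-\sum_q\pi_q\int_{\pi_q}^1\omega^{-2}$. So (12) equals $\Gamma_\mu(W)$. ∎

## Appendix C. Proof of the Cheeger inequality

Take $N=1$ and set $\mu_c=\sup\{\mu>0:\min_W\Gamma_\mu(W)<0\}$, with $\sup\emptyset=0$. The two properties in Theorem 1 follow from Proposition 2 and the strict monotonicity of $\Gamma_\mu(W)$ for nonconstant $W$. By (6), with suprema over nonconstant labellings,
$$\sup_W\frac{g(W)}{\Delta(W)}-2\ \le\ \mu_c^2\ \le\ \sup_W\frac{g(W)}{\Delta(W)}.\tag{13}$$

### C.1 Preliminary inequalities

Fix a labelling and discard the labels with $\pi_q=0$. Define
$$u_i[q]=\mathbb P(W=q|I=i),\qquad v_j[q]=\mathbb P(W=q|J=j),\qquad K_{qq'}=\sum_{i,j}M[i,j]\,u_i[q]\,v_j[q'].$$
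Both marginals of $K$ equal $\pi$. We have
$$\Delta=\sum_{i,j,q}M_q[i,j]\log\frac{M_q[i,j]}{M[i,j]u_i[q]v_j[q]}.$$
Applying the log-sum inequality over $q$, or over $(i,j)$, gives
$$\Delta\ge-\sum_{i,j}M[i,j]\log\langle u_i,v_j\rangle,\qquad\Delta\ge\sum_q\pi_q\log\frac{\pi_q}{K_{qq}}.\tag{14}$$
For a probability vector $u$, let $\varepsilon(u)=1-\max_qu[q]$. Since $\langle u,v\rangle\le\max_qu[q]$, the first inequality implies
$$\sum_ia[i]\varepsilon(u_i)\le\Delta,\qquad\sum_jb[j]\varepsilon(v_j)\le\Delta.\tag{15}$$

Now fix $q$. Put each row $i$ in $S$ with probability $u_i[q]$ and each column $j$ in $T$ with probability $v_j[q]$, independently. Taking expectations in $\mathrm{cut}_M\ge\Phi\,\mathrm{cut}_{ab^T}$ gives
$$\pi_q-K_{qq}\ge\Phi\,\pi_q(1-\pi_q).\tag{16}$$

### C.2 Upper bounds

Let $\Phi>0$ and $\nu=(1-\Phi)/\Phi$. By (14) and (16),
$$\Delta\ge-\sum_q\pi_q\log(1-\Phi+\Phi\pi_q)=\sum_q\pi_q\int_{\pi_q}^1\frac{dt}{\nu+t}.$$
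Since $\omega(t)^2\ge\mu^2+t$, we get $\Gamma_\mu\ge0$ whenever $\mu^2\ge\nu$. Hence $\mu_c^2\le(1-\Phi)/\Phi$.

For the other bound, define $\ell(u)[q]=\max\{0,\log(2u[q])\}$. This vector has at most one nonzero entry.

**Lemma 1.** *For all probability vectors $u$ and $v$,*
$$\big(1-\langle u,v\rangle-\varepsilon(u)-\varepsilon(v)\big)\log4\ \le\ \|\ell(u)-\ell(v)\|_1\ \le\ -\log\langle u,v\rangle.$$

*Proof.* Let $A=\max_qu[q]$ and $B=\max_qv[q]$, and assume $A\ge B$.

We first prove the right inequality. If $B\le1/2$, the middle term is at most $\log2\le-\log B$. If $B>1/2$ and the two maxima are at the same index, it equals $\log(A/B)\le-\log B$. In both cases we conclude with $\langle u,v\rangle\le B$. In the remaining case the middle term is $\log(4AB)$, and
$$\langle u,v\rangle\le A(1-B)+(1-A)B\le1-AB\le\frac1{4AB}.$$

For the left inequality, suppose first that the maxima are attained at a common index. Then $\langle u,v\rangle\ge AB\ge1-\varepsilon(u)-\varepsilon(v)$, so the left side is nonpositive. Otherwise $\ell(u)$ and $\ell(v)$ have disjoint supports. Concavity of the logarithm gives $\|\ell(u)\|_1\ge(1-2\varepsilon(u))\log2$, and likewise for $v$. Adding these two bounds concludes. ∎

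For nonnegative vectors $f$ and $h$,
$$\sum_{i,j}M[i,j]\,|f[i]-h[j]|=\int_0^\infty\mathrm{cut}_M(\{f>t\},\{h>t\})\,dt\ \ge\ \Phi\sum_{i,j}a[i]b[j]\,|f[i]-h[j]|.$$
Apply this to each coordinate of $\ell$. By (14), Lemma 1 and (15),
$$\Delta\ge\Phi\sum_{i,j}a[i]b[j]\,\|\ell(u_i)-\ell(v_j)\|_1\ge\Phi\,(g-2\Delta)\log4.$$
So $g/\Delta\le1/(\Phi\log4)+2$, and (13) gives the claimed bound.

### C.3 Lower bounds

Given $(S,T)$, let $t_{11},t_{12},t_{21},t_{22}$ be the masses of $S\times T$, $S\times T^c$, $S^c\times T$ and $S^c\times T^c$. Set
$$\xi=a(S),\quad\eta=b(T),\quad z=\sqrt{\xi\eta},\quad D=\xi(1-\eta)+\eta(1-\xi),\quad\delta=t_{11}-z^2=t_{11}t_{22}-t_{12}t_{21}.$$
The ratio in (2) equals $1-2\delta/D$. Also $\delta\le\sigma_2\sqrt{\xi(1-\xi)\eta(1-\eta)}\le\sigma_2D/2$, which proves $\Phi\ge1-\sigma_2$.

The lower bounds are trivial if $\Phi=1$, so let $\kappa=1-\Phi>0$. Choose $(S,T)$ optimal in (2). After complementing both sets if needed, $t_{11}\le t_{22}$, or equivalently $\xi+\eta\le1$. Then
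$$0<z\le\tfrac12(\xi+\eta)\le D\le\xi+\eta,\qquad t_{12}+t_{21}=\Phi D,\qquad\delta=\tfrac12\kappa D\ge\tfrac12\kappa z.$$

**First bound.** Let $W$ indicate whether $(I,J)\in S\times T$. The binary entropy satisfies $h_2(p)\le p\log(e/p)$. Conditioning only on $\mathbf 1_S(I)$ and on $\mathbf 1_T(J)$, and then using the log-sum inequality,
$$\Delta\le t_{12}\log\frac{e\xi}{t_{12}}+t_{21}\log\frac{e\eta}{t_{21}}\le\Phi D\log\frac{2e}\Phi.$$
This is read as $\Delta=0$ when $\Phi=0$. Moreover, $2t_{11}\ge\kappa(\xi+\eta)$ and $(\xi+\eta)(1-t_{11})\ge D$. So $g=2t_{11}(1-t_{11})\ge\kappa D$. By (13), this proves the first lower bound, and also that $\mu_c=\infty$ when $\Phi=0$.

**Second bound.** On $S\times T$, let $W=1$ with probability $\delta/(t_{11}t_{22})$. In all other cases let $W=2$. Then $\pi_1=\delta/t_{22}\le t_{11}$, and the indicators $\bar I=\mathbf 1_S(I)$ and $\bar J=\mathbf 1_T(J)$ are independent given $W$.

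Replacing $(I,J)$ by $(\bar I,\bar J)$ preserves $H(W|I,J)$, so it can only increase $\Delta$. By (12) and the monotonicity of $\psi$,
$$\Gamma_\mu(W)\le\psi(\pi_1)-\mathrm{MI}(\bar I;\bar J)\le\psi(\pi_1)-d_1(t_{11},z^2).\tag{17}$$
We have $\psi(t)\le2\mu\sqrt t$ and $d_1(t_{11},z^2)\ge\delta^2/(2t_{11})$. Therefore
$$\mu_c\ge\frac{\delta}{4t_{11}}\sqrt{\delta\,t_{22}}.\tag{18}$$
Both (17) and (18) hold for any pair $(S,T)$ with $\delta>0$.

Suppose $z>\kappa$. Then $\delta/t_{11}\ge\kappa/(2z+\kappa)\ge\kappa/(3z)$. We also have $Dt_{22}\ge z^2/2$. Indeed, if $D\ge1/2$, this follows from $t_{22}\ge t_{11}\ge z^2$. If $D<1/2$, it follows from $t_{22}\ge1/4$ and $D\ge z\ge2z^2$. Thus $\delta t_{22}\ge\kappa z^2/4$, and (18) gives $\mu_c\ge\kappa^{3/2}/24$.

Suppose $z\le\kappa$. Use $\psi(\pi_1)\le\psi(t_{11})$ and take $s=e^{1/4}z$ in (10). Then (17) gives
$$\Gamma_\mu(W)\le-\frac\delta2+\Big(\sqrt e-\frac32\Big)z^2+2e^{1/4}\mu z\le z\,(2.57\mu-0.1\kappa),$$
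so $\mu_c\ge\kappa/26$. In both cases $\mu_c^2\ge\kappa^3/676$. ∎

## Appendix D. Structure of merge-stable points

Take $N=1$. We use the induced labelling and the notation of C.1. Stationarity reads
$$(\|y_q\|_1+\mu)\,x_q=M_q\mathbf 1,\qquad(\|x_q\|_1+\mu)\,y_q=M_q^T\mathbf 1.$$
Summing the entries shows that $\|x_q\|_1=\|y_q\|_1=\pi_q/\omega_q$, where $\omega_q=\omega(\pi_q)\ge\mu$. Therefore
$$x_q[i]=a[i]u_i[q]/\omega_q,\qquad y_q[j]=b[j]v_j[q]/\omega_q.\tag{19}$$

Merging $q\ne q'$ adds $x_qy_{q'}^T+x_{q'}y_q^T$ to $XY^T$. Set
$$\theta_{ij}=u_i[q]v_j[q']+u_i[q']v_j[q],\qquad\lambda=\frac{\mu^2}{\omega_q\omega_{q'}}\le1.$$
By (19), the added entry is $\lambda\theta_{ij}a[i]b[j]/\mu^2$. Since $\langle u_i,v_j\rangle\le1-\theta_{ij}$, the old entry is at most $(1-\theta_{ij})a[i]b[j]/\mu^2$. On the support of $M$, the added part is thus at least a fraction $\lambda\theta_{ij}$ of the new entry. So the logarithm of the entry grows by at least $\lambda\theta_{ij}$.

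The total mass of $XY^T$ grows by $2\pi_q\pi_{q'}/(\omega_q\omega_{q'})$. Merge-stability therefore implies
$$K_{qq'}+K_{q'q}\le2\gamma\,\pi_q\pi_{q'}\qquad(q\ne q').\tag{20}$$

**Claim 1.** For $f\in\mathbb R^k$, (20) gives
$$f^TKf=\sum_q\pi_qf_q^2-\frac12\sum_{q<q'}(K_{qq'}+K_{q'q})(f_q-f_{q'})^2\ge(1-\gamma)\sum_q\pi_qf_q^2.$$
Let $U[i,q]=u_i[q]\sqrt{a[i]/\pi_q}$ and $V[j,q]=v_j[q]\sqrt{b[j]/\pi_q}$. Both are contractions by Jensen's inequality, and
$$U^T\bar MV=\mathrm{diag}(\pi)^{-1/2}K\,\mathrm{diag}(\pi)^{-1/2}.$$
All $k$ singular values of this matrix are at least $1-\gamma$. Hence $\sigma_k\ge1-\gamma$.

**Claim 2.** Summing (20) over $q'\ne q$ gives
$$\sum_{i,j}M[i,j]\Big(u_i[q](1-v_j[q])+v_j[q](1-u_i[q])\Big)=2(\pi_q-K_{qq})\le2\gamma\pi_q(1-\pi_q).\tag{21}$$
If $k\ge2$, comparison with (16) yields $\Phi\le\gamma$. If $\mu^2>1/\Phi$, then $k=1$, and (19) is the collapsed point. It is optimal by Theorem 1.

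**Claim 3.** Take $S_q=\{i:u_i[q]>1/2\}$, $T_q=\{j:v_j[q]>1/2\}$ and $c_q=1/\omega_q$. For $u,v\in[0,1]$, the quantity $u(1-v)+v(1-u)$ is at least $\min(u,1-u)$. It is also at least $1/2$ when exactly one of $u,v$ exceeds $1/2$. So (21) gives
$$\sum_ia[i]\,\big|u_i[q]-\mathbf 1_{S_q}[i]\big|\le2\gamma\pi_q,\qquad\mathrm{cut}_M(S_q,T_q)\le4\gamma\pi_q.$$
With (19), the first inequality gives the bound on $x_q$. It also gives $a(S_q)\ge(1-2\gamma)\pi_q$. The same holds for the columns, and the bound on the cut follows. ∎

## Appendix E. Hardness and showcases

**Proof of Proposition 3.** Divide $M_G$ by its mass $N=mL$. Let $S$ be a sparsest cut of $G$, and let $W$ indicate whether $I\in S$. Then $\Delta=2w(\partial S)\log2/N$ and $g=2|S|(m-|S|)/m^2$. By (13), in the original scale,
$$\frac{\mu_c^2}N\ge\frac L{m\,\mathrm{sc}(G)\log2}-2.$$

Conversely, take any $(S,T)$ and let $c$ be its normalized cut. Then $c\ge w(\partial S)/N$ and $c\ge|\xi-\eta|$. Hence
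$$D\le2\xi(1-\xi)+|\xi-\eta|\le\Big(\frac{2L}{m\,\mathrm{sc}(G)}+1\Big)c.$$
This bounds $1/\Phi$, and Theorem 1 gives
$$\frac{\mu_c^2}N\le\frac L{m\,\mathrm{sc}(G)\log2}+\frac1{\log4}+2.$$
Multiplying both bounds by $m\log2/L$ proves the estimate.

For unit weights, the possible values of $1/\mathrm{sc}(G)$ are at most $m^2/4$ and differ by at least $16/m^4$. With $L=m^5$, an inverse-polynomial relative approximation of $\mu_c$ therefore determines $\mathrm{sc}(G)$. ∎

**Proof of Proposition 4.** The ratio in (2) is $1$ when $S$ is empty or full. When $S$ is a single row, the denominator is $1/2$ and the least numerator is $\phi/2$. So $\Phi=\phi$ for both families. Given Theorem 1, we only need lower bounds for $E_\phi$ and upper bounds for $B_\phi$. Write $\kappa=1-\phi$.

*The matrix $E_\phi$.* The labelling $W=I$ has $\Delta=\phi\log2$ and $g=1/2$, so $\mu_c^2\ge1/(\phi\log4)-2$. The pair $S=T=\{1\}$ has $t_{11}=\kappa/2$, $t_{22}=1/2$ and $\delta=\kappa/4$. So (18) gives $\mu_c^2\ge\kappa/512$.

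*The matrix $B_\phi$ as $\phi\to0$.* Let $\tau=\phi\log(1/\phi)$, and consider a nonconstant $W$ with $\Delta\le\tau g$. By (15), all $\varepsilon(u_i)$ and $\varepsilon(v_j)$ are at most $2\tau$.

If $u_1$ and $u_2$ had the same most likely label $q$, then $g\le2(1-\pi_q)\le2\Delta\le2\tau g$, which is impossible for small $\phi$. So two labels have mass at least $1/2-\tau$, and $g\le1/2+2\tau$.

The most likely label of each $v_j$ differs from that of some $u_i$, and then $\langle u_i,v_j\rangle\le\varepsilon(u_i)+\varepsilon(v_j)\le4\tau$. All entries of $B_\phi$ are at least $\phi/4$, so (14) gives $\Delta\ge\frac\phi2\log\frac1{4\tau}$. Thus $\Delta/g\ge(1-o(1))\tau$ for every nonconstant $W$, and (13) concludes.

*The matrix $B_\phi$ as $\phi\to1$.* Let $\pi_1=1-\theta$ be the largest mass of a nonconstant labelling. Mutual information is a smooth function of a $2\times2$ probability table near the uniform one, where it vanishes to second order. Hence $\mathrm{MI}(I;J)=O(\kappa^2)$.

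If $\theta\le\kappa$, conditioning on $W=1$ moves the table by $O(\theta)$, and its mutual information by $O(\kappa\theta)$. So for all $\theta$, and an absolute constant $C$,
$$\mathrm{MI}(I;J)-\mathrm{MI}(I;J|W)\le C\min(\kappa\theta,\kappa^2)\le C\min\big(\kappa\theta,\kappa^{3/2}\sqrt\theta\big).$$
Every other mass is at most $\theta'=\min(\theta,1/2)$. By (11) and $\omega(t)\le\mu+\sqrt t$,
$$\sum_q\psi(\pi_q)-\psi(1)\ge\theta\int_{\theta'}^{2\theta'}\frac{\mu\,dt}{t\,\omega(t)}\ge\frac{\theta\mu\log2}{\mu+\sqrt{2\theta}}\ge\frac14\min\big(\theta,\mu\sqrt\theta\big).$$
By (12), $\Gamma_\mu\ge0$ when $\kappa$ is small and $\mu\ge4C\kappa^{3/2}$. ∎

**Proof of Proposition 5.** A one-component point of finite cost is positive. In the logarithms of its entries, the cost is strictly convex and coercive. So the minimizer $(x,y)$ is unique, and it satisfies $Zy=2\mu x$ and $Z^Tx=2\mu y$.

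By convexity of $\mathrm{KL}(M,\cdot)$, the cost of $(X,Y)$ exceeds that of $(x,y)$ by at least
$$\mu\big(\|X\|_F^2+\|Y\|_F^2\big)-\langle Z,XY^T\rangle.$$
This is nonnegative if $Z$ has spectral norm at most $2\mu$. Otherwise, take unit vectors $f,h$ with $f^TZh>2\mu$. The two components $(x\pm tf,\ y\pm th)/\sqrt2$ are feasible for small $t$, and they change the cost by $t^2(2\mu-f^TZh)+O(t^4)<0$.

Up to a constant, the one-component cost depends on $M$ only through $a$ and $b$. If these are constant vectors, uniqueness makes $x$ and $y$ constant. Then $Z=\lambda\bar M-\mathbf 1\mathbf 1^T$, and stationarity gives $\lambda=2\mu+\sqrt{m_1m_2}$. The singular values of $Z$ are $2\mu$ and $\lambda\sigma_k$ for $k\ge2$, which gives the formula. ∎

**Proof of Proposition 6.** Repeat Appendix B with $\sum_iH(I_i)-H(I_1,\dots,I_n)$ in place of $\mathrm{MI}$, and with $\psi(t)=\min_s\{d_1(t,s^n)+n\mu s\}$. The optimal $s$ solves $s^n+\mu s=t$. For $t\le1$, the quantity $\omega=t/s$ lies in $[\mu,\mu+1]$ and increases strictly with $\mu$. Moreover, $(\psi/t)'=(n-1)(t^{n-2}\omega^{-n}-1/t)$. This gives
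$$\Gamma_\mu=\Delta-(n-1)\sum_q\pi_q\int_{\pi_q}^1\frac{t^{n-2}}{\omega^n}\,dt,\qquad\Delta=\sum_iH(W|I_i)-H(W|I_1,\dots,I_n).$$
So the threshold exists. With $g=1-\sum_q\pi_q^n$, it satisfies $\mu_c^n\le\sup_Wg/\Delta\le(\mu_c+1)^n$.

For the upper bound, give each index $k$ of each mode $i$ an independent label, drawn from the law of $W$ given $I_i=k$. Call an entry *mixed* if its $n$ labels are not all equal. The log-sum inequality and $-\log x\ge1-x$ show that the expected mixed mass of $\mathcal T$ is at most $\Delta$. Under the product of the marginals, it equals $g$.

Now send each label to one of two sides with a fair coin. Only mixed entries are cut, and each is cut with probability at least $1/2$. Hence $\Delta\ge\Phi g/2$.

For the lower bound, take optimal sets with $t=\mathcal T(\prod_iS_i)\le1/2$, and let $c$ be their cut. Each $S_i$ has marginal mass at most $t+c$, so $c\le n\Phi(t+c)$. It follows that $t>0$ and $c\le t$. The indicator of $\prod_iS_i$ then has $g\ge t$ and
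$$\Delta\le n(t+c)\,h_2(n\Phi)\le2n^2t\,\Phi\log(e/\Phi).\qquad∎$$
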